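\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\lp}{\ell_{\mathrm{pred}}}
\newcommand{\llo}{\underline{\ell}_{\mathrm{pred}}}
\newcommand{\lup}{\overline{\ell}_{\mathrm{pred}}}
\newcommand{\lpes}{\underline{\ell}_{\mathrm{pes}}}
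\newcommand{\pr}{\mathrm{pr}}
\newcommand{\post}{\mathrm{post}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\title{Exact Predictive Envelopes and Their Exponential Collapse\\ in Contaminated Bayesian Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Bayesian random feature (RF) regression with an $\epsilon$-contaminated prior and an $\eta$-contaminated likelihood, Caprio, Papagiannouli, Chau and Mukherjee proved that the lower predictive density is at most $1-\eta$ times the Gaussian predictive density. We characterize the lower envelope of all predictive densities exactly, as the root of a scalar equation. When the width $N$, the sample size $n$ and the dimension $d$ grow proportionally, we prove that it is smaller than their bound by a factor $e^{-dJ+o(d)}$, and we give $J$ in closed form. The exponent is positive for every fixed $\epsilon>0$, and it yields sharp, exponentially small thresholds below which their bound is asymptotically attained. For fixed $\epsilon>0$ and $\eta=0$, the smallest robust predictive region has length of order $\sqrt d$ when $\lim N/n<1$, with an explicit constant, and infinite length when $\lim N/n>1$. This holds for every ridge penalty. Finally, we show that rotation-invariant contaminations of the prior have asymptotically no effect on prediction if the penalty uniquely maximizes the limiting evidence, and that they do have an effect if it is not a maximizer.
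\end{abstract}

\section{Introduction}\label{intro}

Random feature (RF) regression \citep{rahimi} fits a linear model to randomly generated nonlinear features. Its training and test errors are known precisely when the number of features $N$, the sample size $n$ and the dimension $d$ are proportional \citep{mei,hastie}. The ridge estimator is also the posterior mean of a Gaussian model, whose predictive density $\lp$ was studied in this regime by \citet{baek}.

To allow for misspecification of that model, \citet{caprio} replace its prior and likelihood by contamination sets of levels $\epsilon$ and $\eta$. Their main theorem states that pessimistic generalized Bayesian updating gives a lower predictive density $\lpes$ with
\begin{equation}\label{old}
\lpes\le(1-\eta)\lp .
\end{equation}
Their proof shows that the two sides are close if the contaminations contribute little to the marginal likelihood. On this basis they propose to treat moderate contamination of the model as direct contamination of $\lp$.

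A guarantee on predictive probabilities needs a bound in the direction opposite to \eqref{old}. Moreover, the pessimistic rule optimizes the numerator and the denominator of Bayes' formula separately, so its value need not be approached by any model in the contamination sets. We therefore ask:

\emph{How large is the true lower envelope of the predictive densities, and when is it close to $(1-\eta)\lp$?}

\textbf{Main results: the envelope and its exponent.}
We reduce the true lower envelope $\llo$ to a scalar equation. It dominates $\lpes$, so our upper bounds apply to both. Let $N/d\to\psi_1$ and $n/d\to\psi_2$. In the simplest case, where $\epsilon\in(0,1)$ is fixed and $\eta=0$, Theorem~\ref{main} reads
\[
\lpes=e^{-d\,\mathcal I+o_P(d)}\,\lp,\qquad
\llo=e^{-d\min\{1,\psi_1/\psi_2\}\,\mathcal I+o_P(d)}\,\lp ,
\]
with an explicit constant $\mathcal I>0$. The full theorem covers both contaminations at all exponential scales. It locates the transition between the regime in which \eqref{old} is tight and the regime in which it is exponentially loose.

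\textbf{Predictive regions and variance.}
We obtain the asymptotic size of the Imprecise Highest Density Region (IHDR) and of the worst-case predictive variance. Under prior contamination, both are singular at the interpolation threshold $\psi_1=\psi_2$ and infinite beyond it, so they have no second descent.

\textbf{When direct contamination is valid.}
The collapse comes from contaminating priors that favor particular directions in weight space. If they are required to be rotation invariant, the approximation proposed by \citet{caprio} holds at the empirical Bayes penalty, even for $\epsilon$ close to one, as long as contamination of the training likelihood is negligible.

\textbf{Earlier work.}
The range of a posterior probability over a contamination class goes back to \citet{huber}; see also \citet{bb} and \citet{sb}. Our scalar equation uses the linearization method of \citet{derobertis} and \citet{lavine}, which also underlies the generalized Bayes rule of \citet{walley}. Robust credible sets for a parameter were studied by \citet{wasserman} and \citet{sbb}. \citet{allabadi} measure sensitivity by the ratio of maximized to marginal likelihood, and \citet{owhadi} prove general brittleness results. The marginal likelihood of Gaussian processes in proportional dimension was analyzed by \citet{hodgkinson}. These works do not give the high-dimensional asymptotics of predictive envelopes.

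For isotropic priors we use the classical idea of equivalence of ensembles \citep{df}. A related result of \citet{dicker} compares the risks of ridge regression and of the Bayes estimator for a uniform prior on a sphere. The one result specific to random features that we import is the training error formula of \citet{mei}. It requires a positive penalty, whereas the envelopes depend on unregularized least squares. We pass to zero penalty by rank and exchangeability arguments, which also work at $\psi_1=\psi_2$.

\textbf{Contributions.}
\begin{itemize}
\item We give an exact characterization of $\llo$, and two-sided finite-sample bounds that strengthen \eqref{old} (Theorem~\ref{finite}).
\item We compute its exponent in the RF model, with the resulting phase transition (Theorem~\ref{main}).
\item We derive sharp asymptotics for the IHDR and the variance (Propositions~\ref{ihdr} and~\ref{variance}).
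\item We show when direct contamination is valid for isotropic priors (Theorem~\ref{iso}).
\end{itemize}

\paragraph{Organization.}
Section~\ref{setup} fixes the model. Section~\ref{envelopes} treats the predictive envelopes and the IHDR, Section~\ref{secvar} the variance, and Section~\ref{seciso} isotropic contamination. Section~\ref{concl} concludes. All proofs are in the appendix.

\section{Random Feature (RF) Model}\label{setup}

The inputs $\x_1,\dots,\x_n$, the test input $\tilde\x$ and the rows $\bt_1,\dots,\bt_N$ of $\bT$ are independent and uniform on the sphere of radius $\sqrt d$ in $\R^d$. The responses are
\[
y_i=\beta_{d,0}+\langle\x_i,\bb_d\rangle+f_d^{\mathrm{NL}}(\x_i)+\gamma_i .
\]
Our asymptotic statements use the following assumptions, taken from \citet{mei}.
\begin{itemize}
\item[(A1)] $N/d\to\psi_1\in(0,\infty)$ and $n/d\to\psi_2\in(0,\infty)$.
\item[(A2)] The activation $\sigma$ is weakly differentiable, with $|\sigma(x)|,|\sigma'(x)|\le Ke^{K|x|}$ for some $K$. For $\mathsf g\sim\mathcal N(0,1)$ put $\mu_0=\E\sigma(\mathsf g)$, $\mu_1=\E\,\mathsf g\sigma(\mathsf g)$, $\mu^2=\E\sigma(\mathsf g)^2$ and $\mu_\star=(\mu^2-\mu_0^2-\mu_1^2)^{1/2}$. The numbers $\mu_0,\mu_1,\mu_\star$ are nonzero, and $\zeta=\mu_1/\mu_\star$.
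\item[(A3)] $\beta_{d,0}^2\to F_0^2<\infty$ and $\|\bb_d\|^2\to F_1^2\in(0,\infty)$. The function $f_d^{\mathrm{NL}}$ is an independent centered Gaussian process, orthogonal to affine functions, with continuous covariance $\Sigma_d(\langle\x,\x'\rangle/d)$ and $\Sigma_d(1)\to F_\star^2<\infty$. The $\gamma_i$ are i.i.d., independent of everything else, and centered, with variance $\tau^2\ge0$ and finite fourth moment.
\end{itemize}
Limits of random quantities are in probability unless stated otherwise. ``With high probability'' means with probability tending to one.

It is convenient to rescale the features as
\[
\z(\x)=\sqrt{d/(nN)}\,\big(\sigma(\langle\x,\bt_j\rangle/\sqrt d)\big)_{j\le N}.
\]
Let $\Z$ have rows $\z(\x_i)^\top$ and put $\z=\z(\tilde\x)$. We assume $\z\ne0$, which holds with high probability. In terms of $\w=\sqrt{nN/d}\,\boldsymbol a$, where $\boldsymbol a$ is the usual coefficient vector, the RF ridge problem and its log-determinant are
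\[
R_d(\lambda)=\min_{\w}\big\{\|\y-\Z\w\|^2+\lambda\|\w\|^2\big\},\qquad
G_d(\lambda)=\log\det(\Id+\Z^\top\Z/\lambda).
\]
Fix $\lambda,\phi>0$. The baseline prior is $P^{\mathcal N}=\mathcal N(0,(\phi\lambda)^{-1}\Id)$, and the baseline likelihood $\ell_{\w}(\y)$ is the density of $\mathcal N(\Z\w,\phi^{-1}\Id)$.\footnote{This is the prior whose posterior mean solves the ridge problem. The prior displayed by \citet{caprio} is obtained on replacing $\lambda$ by $d^4/(n^2N^2\lambda)$.} Write $t=\langle\z,\w\rangle$ for the value of the regression function at $\tilde\x$, and $\E_\pr$, $\E_\post$ for baseline prior and posterior expectations. The baseline predictive density $\lp$ is that of $\mathcal N(\hat f_\lambda,s_\lambda^2)$, where
\[
\hat f_\lambda=\z^\top(\Z^\top\Z+\lambda\Id)^{-1}\Z^\top\y,\qquad
s_\lambda^2=\frac{1+h_\lambda}{\phi},\qquad
h_\lambda=\z^\top(\Z^\top\Z+\lambda\Id)^{-1}\z .
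\]
Let $k(x)=k_0e^{-\phi x^2/2}$, with $k_0=\sqrt{\phi/2\pi}$, be the baseline noise density. The marginal and maximized likelihoods are
\begin{equation}\label{evidence}
m_\lambda=k_0^n\,e^{-G_d(\lambda)/2-\phi R_d(\lambda)/2},\qquad
\hat L=k_0^n\,e^{-\phi R_d(0)/2}.
\end{equation}

Our limits involve three elementary functions:
\begin{align*}
D(c)&=c+\frac{\zeta^2c}{1+\zeta^2c},\qquad
T(c)=\big(\psi_2-D(c)\big)\Big(\frac{F_1^2}{1+\zeta^2c}+F_\star^2+\tau^2\Big),\\
G(c)&=c+\log(1+\zeta^2c)-2D(c)-\sum_{j=1}^2\psi_j\log\Big(1-\frac{D(c)}{\psi_j}\Big).
\end{align*}
Let $c_0>0$ solve $D(c_0)=\min\{\psi_1,\psi_2\}$. For $\lambda>0$, let $c_\lambda$ be the unique root in $(0,c_0)$ of
\begin{equation}\label{fixed}
\Big(1-\frac{D(c)}{\psi_1}\Big)\Big(1-\frac{D(c)}{\psi_2}\Big)=\frac{\lambda c}{\mu_\star^2}.
\end{equation}
The map $\lambda\mapsto c_\lambda$ is smooth and decreases strictly from $c_0$ to $c_\infty=0$.

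\begin{theorem}[Training Error; {\citealp[Theorem 6]{mei}}]\label{mm}
Under (A1)--(A3), $\E|R_d(\lambda)/d-T(c_\lambda)|\to0$ for every $\lambda>0$.
\end{theorem}

Mei and Montanari state the limit through two numbers $\nu_1,\nu_2\in i(0,\infty)$. With $c=-\nu_1\nu_2$ and $\xi=i\sqrt{\psi_1\psi_2\lambda}/\mu_\star$, their defining equations read $-\xi\nu_j=\psi_j-D(c)$, and the product of the two equations is \eqref{fixed}.

\section{Computing the Posterior Predictive Envelopes}\label{envelopes}

Let $\epsilon,\eta\in[0,1)$. A contaminated model consists of a prior, a density for the training responses, and a density for the new response:
\[
(1-\epsilon)P^{\mathcal N}+\epsilon Q,\qquad
(1-\eta)\ell_{\w}+\eta u_{\w},\qquad
(1-\eta)k(\cdot-t)+\eta\tilde u_{\w}.
\]
Here $Q$ is any probability measure on $\R^N$. The densities $u_{\w}$ on $\R^n$ and $\tilde u_{\w}$ on $\R$ depend measurably on $\w$, and are bounded by $M>0$ and $\tilde M>0$ respectively. The number $M$ plays the role of the spike height in \citet{caprio}.

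Each contaminated model has a posterior and a predictive density. We write $\underline\E$ for the infimum of the posterior expectations, and $\llo$, $\lup$ for the pointwise infimum and supremum of the predictive densities. Define
\[
A=\frac{\epsilon}{1-\epsilon}\frac{\hat L}{m_\lambda},\qquad
B=\frac{\eta}{1-\eta}\frac{M}{m_\lambda},\qquad
C=\frac{\epsilon}{1-\epsilon}B .
\]
In this notation, the pessimistic density computed by \citet{caprio} in their proof of \eqref{old} is
\begin{equation}\label{pes}
\lpes=\frac{(1-\eta)\lp}{1+A+B+C}.
\end{equation}

The true envelope also depends on the position of $\z$ relative to the training features. With $\dagger$ denoting the pseudoinverse, let $t_0=\z^\top\Z^\dagger\y$ be the least squares prediction. Put $h=\z^\top(\Z^\top\Z)^\dagger\z$ if $\z$ lies in the row space of $\Z$, and $h=\infty$ otherwise. Set
\[
H=\frac{h}{1+h},\qquad \omega(t)=\exp\Big(-\frac{\phi(t-t_0)^2}{2h}\Big),
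\]
with $H=1$ and $\omega\equiv1$ if $h=\infty$. Thus $H$ is the leverage of the test point once it is appended to the design.

\begin{lemma}[Lower Posterior Expectations]\label{root}
For bounded continuous $g:\R\to\R$, define
\[
\Psi_g(r)=B\,\E_\pr\big(r-g(t)\big)_++\sup_{t\in\R}\big(A\omega(t)+C\big)\big(r-g(t)\big)_+ .
\]
Then $\underline\E g(t)$ is the unique solution $r$ of $r+\Psi_g(r)=\E_\post g(t)$.
\end{lemma}

\begin{theorem}[The Lower Posterior Predictive Density]\label{finite}
For every data set and every $\tilde y\in\R$, we have $\llo(\tilde y)=(1-\eta)r$, where $r$ is the unique solution of
\[
r+\Psi_{k(\tilde y-\cdot)}(r)=\lp(\tilde y).
\]
Moreover,
\begin{equation}\label{twosided}
\lpes(\tilde y)\le\llo(\tilde y)\le(1-\eta)\min\Big\{\frac{\lp(\tilde y)}{1+C},\ 2k_0\Big(\frac{\lp(\tilde y)}{k_0A}\Big)^{H}\Big\},
\end{equation}
where $A\ge\frac{\epsilon}{1-\epsilon}\det(\Id+\Z^\top\Z/\lambda)^{1/2}$. If $\epsilon+\eta>0$, then $\llo<(1-\eta)\lp$ everywhere.
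\end{theorem}

We now let $\epsilon,\eta,M$ depend on $d$. From here on, assume (A1)--(A3), that $\epsilon$ and $\eta$ stay bounded away from one, and that
\[
-\tfrac1d\log\epsilon\to\kappa_\epsilon\in[0,\infty],\qquad
-\tfrac1d\log(\eta M)\to\kappa_\eta\in(-\infty,\infty].
\]
A fixed $\epsilon>0$ has $\kappa_\epsilon=0$, and $\eta=0$ has $\kappa_\eta=\infty$. Define
\begin{equation}\label{rates}
\mathcal I=\tfrac12G(c_\lambda)+\tfrac\phi2\big(T(c_\lambda)-T(c_0)\big),\qquad
\mathcal E(\lambda)=-\psi_2\log k_0+\tfrac12G(c_\lambda)+\tfrac\phi2T(c_\lambda),
\end{equation}
and
\[
\Lambda_A=\mathcal I-\kappa_\epsilon,\qquad
\Lambda_B=\mathcal E(\lambda)-\kappa_\eta,\qquad
\Lambda_C=\Lambda_B-\kappa_\epsilon .
\]
The next theorem is our main result.

\begin{theorem}[Sharp Exponent of the Lower Posterior Predictive Density]\label{main}
We have $\mathcal I>0$. Uniformly for $\tilde y$ in compact sets,
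\[
-\frac1d\log\frac{\llo(\tilde y)}{(1-\eta)\lp(\tilde y)}\ \longrightarrow\
J:=\max\Big\{0,\ \min\Big\{1,\frac{\psi_1}{\psi_2}\Big\}\Lambda_A,\ \frac{\mu^2\Lambda_B}{\mu^2+\psi_2\lambda},\ \Lambda_C\Big\},
\]
and $\sup_{\tilde y\in\R}\llo(\tilde y)\le e^{-dJ+o_P(d)}$. For $\lpes$, the corresponding exponent is $\max\{0,\Lambda_A,\Lambda_B\}$.

In particular, both lower densities vanish exponentially fast if $\max\{\Lambda_A,\Lambda_B\}>0$. If $\max\{\Lambda_A,\Lambda_B\}<0$, the ratio of either one to $(1-\eta)\lp$ tends to one, uniformly on $\R$.
\end{theorem}

The critical contamination levels are therefore $\epsilon=e^{-d\mathcal I}$ and $\eta M=e^{-d\mathcal E(\lambda)}$. Every fixed $\epsilon>0$ is supercritical. So is every fixed $\eta>0$ if the spikes may be as high as $\hat L$, since then $\Lambda_B\ge\mathcal I$. The upper envelope has the same transition.

\begin{corollary}[The Upper Posterior Predictive Density]\label{upper}
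If $\max\{\Lambda_A,\Lambda_B\}<0$, then $\lup=(1-\eta)\lp+\eta\tilde M+o_P(1)$ uniformly on $\R$. If $\max\{\Lambda_A,\Lambda_B\}>0$, then $\lup=(1-\eta)k_0+\eta\tilde M+o_P(1)$ uniformly on compact sets.
\end{corollary}

In the second case, $\lup$ reaches the bound that holds before any data are seen.

\begin{remark}[Spikes That Do Not Depend on the Weights]
Suppose that $u_{\w}$ may not depend on $\w$. Every posterior is then a mixture of a contaminated prior and a posterior for $\eta=0$, and the latter posteriors all occur. A contaminated prior gives $k(\tilde y-t)$ expectation at least $(1-\epsilon)\E_\pr k(\tilde y-t)$, which is of order one. By Theorem~\ref{main} with $\eta=0$, the exponent of $\llo$ becomes $\max\{0,\min\{1,\psi_1/\psi_2\}\Lambda_A\}$. It is still positive for fixed $\epsilon>0$.
\end{remark}

\subsection{The Size of the Imprecise Highest Density Region}

Fix $0\le\eta<\alpha<1$ and let $\beta=(1-\alpha)/(1-\eta)$. Let $\mathsf L_\alpha$ be the infimum of the Lebesgue measures of the Borel sets that have probability at least $1-\alpha$ under every predictive density. The surrogate for the IHDR in \citet{caprio} is the Gaussian interval of level $\beta$. Its length is $\mathsf L_\alpha^{\mathcal N}=2s_\lambda\Phi^{-1}((1+\beta)/2)$, where $\Phi$ is the standard normal distribution function. When $\Lambda_A>0$ and $\psi_1\le\psi_2$, put
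\[
\varrho=\Big(\frac{2\psi_1\Lambda_A}{\phi(\psi_2-\psi_1)}\Big)^{1/2}\in(0,\infty].
\]

\begin{proposition}[Size of the IHDR]\label{ihdr}
\leavevmode
\begin{enumerate}
\item If $\Lambda_A<0$ and $\Lambda_B<0$, then $\mathsf L_\alpha/\mathsf L^{\mathcal N}_\alpha\to1$.
\item If $\Lambda_A>0>\Lambda_B$ and $\psi_1\le\psi_2$, then $\mathsf L_\alpha/\sqrt d\to2\beta\varrho$.
\item If $\Lambda_A>0$ and $\psi_1>\psi_2$, or if $\Lambda_C>0$, then $\mathsf L_\alpha=\infty$ with high probability.
\end{enumerate}
\end{proposition}

For $\psi_1<\psi_2$, the constant in the second case is approached by unions of many short intervals, which occupy a fraction close to $\beta$ of $[-\varrho\sqrt d,\varrho\sqrt d]$.

\section{Variance and the Interpolation Threshold}\label{secvar}

Following \citet{caprio}, define the lower predictive variance by $\underline V=\min_{y_0}\int(\tilde y-y_0)^2\llo(\tilde y)\,d\tilde y$. They bound its pessimistic version by $(1-\eta)s_\lambda^2$. The analogous integral against $\lup$ diverges whenever $\eta>0$, so we let $\overline V$ be the supremum of the variances of the predictive distributions.

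\begin{proposition}[Predictive Variances]\label{variance}
\leavevmode
\begin{enumerate}
\item $-d^{-1}\log\underline V\to J$.
\item Let $\eta=0$ and $\Lambda_A>0$. If $\psi_1\le\psi_2$, then $\overline V/d\to\varrho^2$. If $\psi_1>\psi_2$, then $\overline V=\infty$ with high probability.
\item $s_\lambda^2\to\phi^{-1}\psi_2/(\psi_2-D(c_\lambda))$, and this limit is strictly increasing in $\psi_1$.
\end{enumerate}
\end{proposition}

\citet{caprio} show that their variance bounds inherit any peak of the baseline predictive variance. By part 3, its limit has no peak for fixed $\phi,\lambda>0$, in line with the findings of \citet{baek} for estimated $\phi$. Part 2 shows that prior contamination creates a singularity of its own. The ridgeless factor $\psi_1/(\psi_2-\psi_1)$, familiar from \citet{hastie}, appears for every $\lambda$, because a contaminating prior can override the penalty.

\section{Isotropic Contamination and Empirical Bayes}\label{seciso}

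An analyst may doubt the scale and tails of the prior while accepting that it has no preferred direction. Let $\underline\ell_{\mathrm{iso}}$ and $\overline\ell_{\mathrm{iso}}$ be the predictive envelopes when $Q$ ranges over all rotation-invariant probability measures on $\R^N$. The function $\mathcal E(v)$ in \eqref{rates} is the limit of $-d^{-1}\log m_v$, so its minimizers are the limiting empirical Bayes penalties.

\begin{theorem}[Validity of Direct Contamination]\label{iso}
Fix $\epsilon\in(0,1)$ and suppose that $\Lambda_B<0$.
\begin{enumerate}
\item If $\lambda$ is the unique minimizer of $\mathcal E$ on $(0,\infty]$, then uniformly on $\R$,
\[
\underline\ell_{\mathrm{iso}}=(1-\eta)\lp+o_P(1),\qquad
\overline\ell_{\mathrm{iso}}=(1-\eta)\lp+\eta\tilde M+o_P(1).
\]
\item If $\lambda$ is not a minimizer, there is $\delta>0$ such that $\sup_{\tilde y}\{(1-\eta)\lp(\tilde y)-\underline\ell_{\mathrm{iso}}(\tilde y)\}\ge\delta$ with high probability.
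\end{enumerate}
\end{theorem}

\begin{remark}[Existence of the Penalty]
Minimizing $\mathcal E$ amounts to minimizing $G+\phi T$ on $[0,c_0)$. This function diverges at $c_0$, and its derivative at zero is
\[
(1+\zeta^2)\big(1-\phi(F_1^2+F_\star^2+\tau^2)\big)-\phi\psi_2\zeta^2F_1^2 .
\]
Hence the minimizing penalties are finite whenever $\phi^{-1}\le F_1^2+F_\star^2+\tau^2$. Since $T$ is strictly decreasing, two minimizers give two distinct supergradients of the concave function $\phi\mapsto\min(G+\phi T)$. The minimizer is therefore unique for all but countably many $\phi$.
\end{remark}

\section{Conclusion}\label{concl}

We replaced the inequality \eqref{old} by an exact characterization and an exact exponent. With unrestricted contamination, the approximation by $(1-\eta)\lp$ holds in proportional dimension only when $\epsilon$ is exponentially small. With isotropic contamination of the prior, it holds at the empirical Bayes penalty for every fixed $\epsilon<1$. On the critical boundary $\max\{\Lambda_A,\Lambda_B\}=0$ we determine only the exponent. Also, as in \citet{caprio}, the contamination acts on the joint law of the training responses; contaminating each response separately gives a different problem, which we have not treated.

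\appendix
\section{Proofs of Our Results}

Throughout, $K$ denotes a positive constant that does not depend on $d$ and may change from line to line.

\begin{proof}[Proof of Lemma~\ref{root}]
With $\boldsymbol v=\w-\Z^\dagger\y$, we have $\|\y-\Z\w\|^2=R_d(0)+\|\Z\boldsymbol v\|^2$ and $t-t_0=\langle\z,\boldsymbol v\rangle$. If $h<\infty$, then $\langle\z,\boldsymbol v\rangle^2\le h\|\Z\boldsymbol v\|^2$, with equality for multiples of $(\Z^\top\Z)^\dagger\z$. If $h=\infty$, some vector in $\ker\Z$ is not orthogonal to $\z$. In both cases,
\begin{equation}\label{profile}
\min_{\langle\z,\w\rangle=t}\|\y-\Z\w\|^2=R_d(0)+\frac{(t-t_0)^2}{h},\qquad
\max_{\langle\z,\w\rangle=t}\ell_{\w}(\y)=\hat L\,\omega(t).
\end{equation}

Put $b(\w)=u_{\w}(\y)/M$. Every measurable $b:\R^N\to[0,1]$ arises in this way: mix the uniform densities on two cubes of volume $1/M$, one centered at $\y$ and the other disjoint from it. The posteriors are thus the normalizations of the measures
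\begin{equation}\label{nu}
\nu(d\w)=\Big(\frac{\ell_{\w}(\y)}{m_\lambda}+B\,b(\w)\Big)\Big(P^{\mathcal N}+\frac{\epsilon}{1-\epsilon}Q\Big)(d\w).
\end{equation}
Each $\nu$ is the baseline posterior plus a nonnegative measure of mass at most $A+B+C$.

Let $r=\underline\E g(t)$. The masses of the measures $\nu$ are bounded, so $\inf_\nu\int(g-r)\,d\nu=0$. For every $Q$, the integral is minimized by $b=\mathbf 1\{g(t)<r\}$. Minimizing next over $Q$ gives
\[
0=\E_\post g-r-B\,\E_\pr(r-g)_+-\sup_{\w}\Big\{A\frac{\ell_{\w}(\y)}{\hat L}\big(r-g(t)\big)+C\big(r-g(t)\big)_+\Big\}.
\]
The expression in braces is continuous, so the same formula holds if $Q$ is required to have a bounded density. Since $r\ge\inf g$, the supremum is nonnegative, and it does not change when $r-g$ is replaced by its positive part. By \eqref{profile}, we obtain $r+\Psi_g(r)=\E_\post g$. The left side is strictly increasing in $r$, which gives uniqueness.
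\end{proof}

\begin{proof}[Proof of Theorem~\ref{finite}]
We may choose $\tilde u_{\w}(\tilde y)=0$, so $\llo(\tilde y)=(1-\eta)\underline\E k(\tilde y-t)$. Lemma~\ref{root} gives the first claim. For the bounds, normalize by setting
\begin{equation}\label{norm}
g(t)=e^{-\phi(\tilde y-t)^2/2},\quad p=\frac{\lp(\tilde y)}{k_0},\quad x=\frac{\llo(\tilde y)}{(1-\eta)k_0},
\qquad\text{so that}\quad x+\Psi_g(x)=p\le1 .
\end{equation}
Since $\inf g=0$, we have $Cx\le\Psi_g(x)\le(A+B+C)x$. Hence $p/(1+A+B+C)\le x\le p/(1+C)$. In particular $x>0$. If $\epsilon+\eta>0$, it follows that $\Psi_g(x)>0$, and so $x<p$.

Choose $\delta>0$ with $e^{-\phi\delta^2/2}=x/2$. One of the points $t_0\pm\delta$ is at distance at least $\delta$ from $\tilde y$. At that point, $x-g\ge x/2$ and $\omega=(x/2)^{1/h}$. Thus $p\ge A(x/2)^{1/H}$, which completes \eqref{twosided}. The bound on $A$ follows from \eqref{evidence} and $R_d(\lambda)\ge R_d(0)$.
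\end{proof}

The proof of Theorem~\ref{main} needs the following limits. Write $D_d(\lambda)=\tr[\Z^\top\Z(\Z^\top\Z+\lambda\Id)^{-1}]$.

\begin{lemma}[Ridge and Ridgeless Limits]\label{rmt}
Under (A1)--(A3), the following hold for every $\lambda>0$.
\begin{itemize}
\item[(a)] $\|\z\|^2\to\mu^2/\psi_2$, $D_d(\lambda)/d\to D(c_\lambda)$ and $G_d(\lambda)/d\to G(c_\lambda)>0$, all in $L^1$.
\item[(b)] $R_d(0)/d\to T(c_0)$.
\item[(c)] $h_\lambda/(1+h_\lambda)\to D(c_\lambda)/\psi_2$ and $H\to\min\{1,\psi_1/\psi_2\}$. If $\psi_1>\psi_2$, then $h=\infty$ with high probability.
\item[(d)] $t_0^2/(1+h)=o_P(d)$.
\item[(e)] $\sup_{v\in[\lambda/2,2\lambda]}\big(|\hat f_v|+|\partial_v\hat f_v|\big)=O_P(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $\x$, the variables $\langle\x,\bt_j\rangle/\sqrt d$ are i.i.d., uniformly sub-Gaussian and asymptotically standard normal, and their law does not depend on $\x$. By (A2), every moment of $\sigma$ and $\sigma'$ at these variables is bounded in $d$.

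\emph{(a)} The first limit is the law of large numbers. Put $\boldsymbol W_\lambda=\lambda(\Z\Z^\top+\lambda\Id)^{-1}$, so that $R_d(\lambda)=\y^\top\boldsymbol W_\lambda\y$ and $\tr\boldsymbol W_\lambda=n-D_d(\lambda)$. Add an independent standard Gaussian vector to $\y$. This raises $\tau^2$ by one, and hence $T(c_\lambda)$ by $\psi_2-D(c_\lambda)$. Given $(\Z,\y)$, the new training objective has mean $R_d(\lambda)+n-D_d(\lambda)$. Theorem~\ref{mm} for both noise levels and Jensen's inequality give $D_d(\lambda)/d\to D(c_\lambda)$ in $L^1$.

Next, $G_d(\lambda)=\int_\lambda^\infty D_d(v)\,dv/v$, and $\E D_d(v)\le\E\|\Z\|_F^2/v\le Kd/v$. By dominated convergence, $G_d(\lambda)/d$ tends in $L^1$ to $\int_\lambda^\infty D(c_v)\,dv/v>0$. Differentiating the logarithm of \eqref{fixed} turns this integral into
\[
\int_0^{c_\lambda}D(c)\Big(\frac{D'(c)}{\psi_1-D(c)}+\frac{D'(c)}{\psi_2-D(c)}+\frac1c\Big)dc=G(c_\lambda).
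\]

\emph{(b)} Let $\boldsymbol W_0$ be the projection onto $\ker\Z^\top$, and put $\boldsymbol V=\boldsymbol W_\lambda-\boldsymbol W_0$. Then $0\preceq\boldsymbol V\preceq\boldsymbol W_\lambda\preceq\Id$, and
\begin{equation}\label{frob}
\|\boldsymbol V\|_F^2\le\tr\boldsymbol V=\rank\Z-D_d(\lambda)\le\min\{n,N\}-D_d(\lambda).
\end{equation}
With $\y_\circ=\y-\beta_{d,0}\mathbf 1$,
\[
0\le R_d(\lambda)-R_d(0)=\y^\top\boldsymbol V\y\le2\beta_{d,0}^2\,\mathbf 1^\top\boldsymbol W_\lambda\mathbf 1+2\,\y_\circ^\top\boldsymbol V\y_\circ .
\]
For every $\w$, we have $\mathbf 1^\top\boldsymbol W_\lambda\mathbf 1\le\|\mathbf 1-\Z\w\|^2+\lambda\|\w\|^2$. Take $\w=\sqrt{nN/d}\,\mathbf 1/(N\mu_{0,d})$, where $\mu_{0,d}=\E\sigma(\langle\x_1,\bt_1\rangle/\sqrt d)\to\mu_0\ne0$. Then $\|\w\|^2=O(1)$, and each entry of $\Z\w$ has mean one and variance $O(1/N)$. Thus $\E\,\mathbf 1^\top\boldsymbol W_\lambda\mathbf 1=O(1)$.

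By rotation invariance, the law of $(\Z,\y)$ is unchanged if $\bb_d$ is replaced by an independent uniform vector of the same norm. Given the inputs and $\bT$, the vector $\y_\circ$ is then centered, with covariance
\[
\boldsymbol\Sigma=\big(\mathcal K(\x_i,\x_j)\big)_{i,j}+\tau^2\Id,\qquad
\mathcal K(\x,\x')=\|\bb_d\|^2\langle\x,\x'\rangle/d+\Sigma_d(\langle\x,\x'\rangle/d).
\]
The integral operator of $\mathcal K$ is positive semidefinite, has bounded trace, commutes with rotations and annihilates constants. Each space of nonconstant spherical harmonics has dimension at least $d$, so all its eigenvalues are $O(1/d)$. Hence $\E\mathcal K(\x_1,\x_2)^2=O(1/d)$ and $\E\|\boldsymbol\Sigma\|_F^2=O(d)$. Now $\E\,\y_\circ^\top\boldsymbol V\y_\circ=\E\tr(\boldsymbol V\boldsymbol\Sigma)$. The Cauchy--Schwarz inequality, \eqref{frob} and (a) give
\[
\limsup_{d\to\infty}\tfrac1d\E\big[R_d(\lambda)-R_d(0)\big]\le K\big(D(c_0)-D(c_\lambda)\big)^{1/2},
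\]
with $K$ independent of $\lambda$. Apply Theorem~\ref{mm} and let $\lambda\downarrow0$.

\emph{(c)} Append $\z^\top$ to $\Z$ to obtain $\Z_+$, whose $n+1$ rows are exchangeable. Let
\[
\boldsymbol S=\Z_+(\Z_+^\top\Z_++\lambda\Id)^{-1}\Z_+^\top .
\]
Its last diagonal entry is $h_\lambda/(1+h_\lambda)$. Let $\boldsymbol\Omega$ be the inverse in this formula computed without the first two rows, and put $\Gamma_{ij}=\z(\x_i)^\top\boldsymbol\Omega\,\z(\x_j)$ for $i,j\le2$. By the Woodbury identity, the leading $2\times2$ block of $\boldsymbol S$ is $\Id-(\Id+\boldsymbol\Gamma)^{-1}$. Therefore
\[
|S_{11}-S_{22}|=\frac{|\Gamma_{11}-\Gamma_{22}|}{\det(\Id+\boldsymbol\Gamma)}\le|\Gamma_{11}-\Gamma_{22}| .
\]
Given $\bT$ and $\boldsymbol\Omega$, the variables $\Gamma_{11},\Gamma_{22}$ are i.i.d., and $\|\boldsymbol\Omega\|_{\mathrm{op}}\le1/\lambda$. The Poincar\'e inequality on the sphere of radius $\sqrt d$, whose constant is $d/(d-1)$, gives
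\[
\E(\Gamma_{11}-\Gamma_{22})^2\le\frac K{d^2}\,\E\Big[\|\bT\|_{\mathrm{op}}^2\,\|\z(\x_1)\|^2\max_j\sigma'\big(\langle\x_1,\bt_j\rangle/\sqrt d\big)^2\Big]=O(d^{-3/4}).
\]
The last step is H\"older's inequality. It uses the standard bound $\E\|\bT\|_{\mathrm{op}}^4=O(d^2)$ for independent isotropic sub-Gaussian rows, together with $\E\|\z(\x_1)\|^8=O(1)$ and $\E\max_j(\sigma')^8\le N\,\E(\sigma')^8=O(d)$. By exchangeability,
\[
\E\Big|S_{n+1,n+1}-\frac{\tr\boldsymbol S}{n+1}\Big|\le\E|S_{11}-S_{22}|\to0 .
\]
Part (a) for $n+1$ observations now gives the first limit.

As $\lambda\downarrow0$ with $d$ fixed, $h_\lambda\uparrow h$ and $\boldsymbol S$ tends to the projection onto the column space of $\Z_+$. Hence
\[
H\ge\frac{h_\lambda}{1+h_\lambda}\quad\text{for all }\lambda>0,\qquad
\E H=\frac{\E\rank\Z_+}{n+1}\le\min\Big\{1,\frac N{n+1}\Big\}.
\]
Put $\bar H=\min\{1,\psi_1/\psi_2\}=D(c_0)/\psi_2$. The first relation gives $\E(\bar H-H)_+\to0$, and the second gives $\limsup\E H\le\bar H$. Thus $\E|H-\bar H|\to0$.

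If $\psi_1>\psi_2$, extend the sample to $N$ inputs, and let $\Z'$ be the resulting square feature matrix. Its rank is at least the corresponding $D_d(\lambda)$. Part (a) with $\psi_2=\psi_1$, followed by $\lambda\downarrow0$, gives $N-\E\rank\Z'=o(d)$. By exchangeability, the probability that a row lies in the span of the preceding rows is nondecreasing in its index. Therefore $(N-n)\,\mathbb P(h<\infty)\le N-\E\rank\Z'=o(d)$.

\emph{(d)} Generate a response $y_{n+1}$ at $\tilde\x$. By \eqref{profile}, adding this observation increases the least squares objective by
\[
\min_t\Big\{\frac{(t-t_0)^2}{h}+(y_{n+1}-t)^2\Big\}=\frac{(y_{n+1}-t_0)^2}{1+h}.
\]
Part (b) applies to both sample sizes, so this increase is $o_P(d)$. Also $y_{n+1}=O_P(1)$.

\emph{(e)} Let $\y_+=(y_1,\dots,y_{n+1})$ and $\boldsymbol e(v)=v(\Z_+\Z_+^\top+v\Id)^{-1}\y_+$. The leave-one-out identity states that $y_{n+1}-\hat f_v=(1+h_v)e_{n+1}(v)$. On $[\lambda/2,2\lambda]$, the vector $\boldsymbol e$ and its first two derivatives have norm at most $K\|\y_+\|$. By exchangeability, $\E|\partial_v^je_{n+1}(v)|^2\le K$ for $j=0,1,2$. The one-dimensional Sobolev inequality gives $\sup_v(|e_{n+1}|+|\partial_ve_{n+1}|)=O_P(1)$. Finally, $h_v\le\|\z\|^2/v$ and $|\partial_vh_v|\le\|\z\|^2/v^2$.
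\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Since $T$ is decreasing on $[0,c_0]$, we have $\mathcal I\ge G(c_\lambda)/2>0$. By \eqref{evidence}, Theorem~\ref{mm} and Lemma~\ref{rmt}(a,b),
\begin{equation}\label{abc}
\tfrac1d\log A\to\Lambda_A,\qquad\tfrac1d\log B\to\Lambda_B,\qquad\tfrac1d\log C\to\Lambda_C\le\Lambda_B .
\end{equation}
With \eqref{pes}, this gives the exponent of $\lpes$. If $\max\{\Lambda_A,\Lambda_B\}<0$, then $A+B+C\to0$, and the last claim follows from \eqref{pes} and \eqref{twosided}.

We use the notation \eqref{norm} and put $q=\sqrt{\log(1/x)}$. Under the baseline prior, $t\sim\mathcal N(0,h_\pr/\phi)$ with $h_\pr=\|\z\|^2/\lambda$. By Lemma~\ref{rmt}(a),
\[
H_\pr:=\frac{h_\pr}{1+h_\pr}\to\frac{\mu^2}{\mu^2+\psi_2\lambda}.
\]
By Lemma~\ref{rmt}(c,e), $\log(1/p)=O_P(1)$ uniformly for $\tilde y$ in compact sets. It remains to show that $q^2\ge dJ-o_P(d)$ uniformly on $\R$, and that $q^2\le dJ+o_P(d)$ uniformly on compact sets.

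\emph{Lower bound on $q$.} From \eqref{twosided} and $p\le1$,
\[
q^2\ge\log(1+C),\qquad q^2\ge H\log A-\log2 .
\]
For the term involving $B$, let again $e^{-\phi\delta^2/2}=x/2$. A centered Gaussian gives most mass to the centered interval of a given length. Hence the prior probability of $|t-\tilde y|\ge\delta$ is at least
\[
2\big(1-\Phi(a)\big)\ge\frac{e^{-a^2/2}}{2(1+a)},\qquad a=\delta\sqrt{\phi/h_\pr}=\sqrt{2(q^2+\log2)/h_\pr}.
\]
On this event $x-g\ge x/2$, so $1\ge\Psi_g(x)\ge B(x/2)^{1/H_\pr}/(2+2a)$. That is,
\[
q^2\ge H_\pr\log B-\log2-H_\pr\log(2+2a).
\]
Either $q^2\ge dJ$, or the last term is $O_P(\log d)$. The three bounds, together with \eqref{abc} and Lemma~\ref{rmt}(c), give $q^2\ge dJ-o_P(d)$ uniformly in $\tilde y$.

\emph{Upper bound on $q$.} Put $\Delta=\sqrt{\phi/2}\,|\tilde y-t_0|$ and $\Delta_\pr=\sqrt{\phi/2}\,|\tilde y|$. The function $(x-g)_+$ is at most $x$, and it vanishes unless $\sqrt{\phi/2}\,|t-\tilde y|>q$. We bound $\omega$ on this set, and bound the prior probability of the set by the Gaussian tail inequality. Then \eqref{norm} gives
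\[
p\le(1+C)e^{-q^2}+Ae^{-q^2-(q-\Delta)_+^2/h}+Be^{-q^2-(q-\Delta_\pr)_+^2/h_\pr}.
\]
One of the three terms is at least $p/3$. If it is the first, then $q^2\le\log(3(1+C)/p)$. If it is the second, then $q^2+(q-\Delta)_+^2/h\le\log(3A/p)$. For $h<\infty$, the Cauchy--Schwarz inequality gives
\[
(1+h)q-\Delta\le hq+(q-\Delta)_+\le\sqrt{(h^2+h)\log(3A/p)},
\]
and therefore
\[
q\le\frac{\Delta}{1+h}+\sqrt{H\log_+(3A/p)}.
\]
This also holds when $h=\infty$. By Lemma~\ref{rmt}(d), $\Delta/(1+h)=o_P(\sqrt d)$ uniformly on compact sets. If the third term is at least $p/3$, the same argument gives $q\le\Delta_\pr+\sqrt{H_\pr\log_+(3B/p)}$. In all three cases, $q^2\le dJ+o_P(d)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{upper}]
The value $\lup(\tilde y)$ equals $\eta\tilde M$ plus $1-\eta$ times the supremum of the posterior expectations of $k(\tilde y-t)$. If $\max\{\Lambda_A,\Lambda_B\}<0$, every posterior is within total variation $A+B+C\to0$ of the baseline posterior. This proves the first claim.

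If $\Lambda_A>0$, take $b=0$ in \eqref{nu}, and let $Q$ be the point mass at a maximizer in \eqref{profile} with $t=\tilde y$. Its posterior mass is $A\omega(\tilde y)/(1+A\omega(\tilde y))$. This tends to one, because $(\tilde y-t_0)^2/h=o_P(d)$ by Lemma~\ref{rmt}(c,d).

If $\Lambda_B>0$, take $Q=P^{\mathcal N}$ and $b=\mathbf 1\{|t-\tilde y|\le\delta\}$. The posterior mass of $\{|t-\tilde y|\le\delta\}$ is at least $B\E_\pr b/(1+B\E_\pr b)$, which tends to one for each $\delta>0$. In both cases the supremum tends to $k_0=\max k$, uniformly on compact sets.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{ihdr}]
Let $S$ have finite Lebesgue measure $|S|$, and put $g_S=k*\mathbf 1_S$. This function is continuous, takes values in $[0,1]$, vanishes at infinity and has integral $|S|$. Since $\tilde u_{\w}$ can be supported outside $S$, the set is admissible exactly when $\underline\E g_S\ge\beta$. By Lemma~\ref{root}, this is equivalent to
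\begin{equation}\label{adm}
\beta+\Psi_{g_S}(\beta)\le\E_\post g_S=\int_S\lp .
\end{equation}

\emph{1.} We have $0\le\Psi_{g_S}(\beta)\le A+B+C\to0$. Hence $\mathsf L_\alpha$ lies between the lengths of the central Gaussian intervals of levels $\beta$ and $\beta+o_P(1)$.

\emph{2.} By Lemma~\ref{rmt}(c), $h\to\psi_1/(\psi_2-\psi_1)\in(0,\infty]$. For $\varrho'<\varrho$, it follows that $A\omega(t)\to\infty$ uniformly on $|t-t_0|\le\varrho'\sqrt d$. Condition \eqref{adm} forces $g_S(t)\ge\beta-1/(A\omega(t))$. Integrating over this interval gives $\mathsf L_\alpha\ge(2\beta\varrho'-o_P(1))\sqrt d$.

For the converse we may assume $\psi_1<\psi_2$, so that $t_0=o_P(\sqrt d)$. Fix $\beta'\in(\beta,1)$ and $\varrho<\varrho'<\varrho''$. Let $S_0=\bigcup_{j\in\mathbb Z}[j\delta,(j+\beta')\delta]$. As $\delta\downarrow0$, $k*\mathbf 1_{S_0}\to\beta'$ uniformly, so we can fix $\delta$ and $\beta''>\beta$ with $\inf k*\mathbf 1_{S_0}>\beta''$. Put $S=S_0\cap[-\varrho''\sqrt d,\varrho''\sqrt d]$. For large $d$, we have $g_S\ge\beta''$ on $|t|\le\varrho'\sqrt d$. Therefore
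\[
\E_\post g_S\ge\beta''-o_P(1),\qquad
\Psi_{g_S}(\beta)\le B+C+\sup_{|t|>\varrho'\sqrt d}A\omega(t)\to0 .
\]
Thus \eqref{adm} holds with high probability, while $|S|=2\beta'\varrho''\sqrt d+O(1)$. Let $\beta'\downarrow\beta$ and $\varrho''\downarrow\varrho$.

\emph{3.} Since $g_S$ vanishes at infinity, $\Psi_{g_S}(\beta)\ge C\beta$. If $h=\infty$, then also $\Psi_{g_S}(\beta)\ge A\beta$. By \eqref{abc} and Lemma~\ref{rmt}(c), with high probability \eqref{adm} fails for all $S$ of finite measure.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{variance}]
\emph{1.} Since $\llo\le\lp$, for each $\delta\in(0,1)$ we have
\[
\tfrac1{12}\inf_{[0,1]}\llo\le\underline V\le\big(\sup\llo\big)^{1-\delta}\int(\tilde y-\hat f_\lambda)^2\lp(\tilde y)^\delta\,d\tilde y .
\]
The integral is $O_P(1)$. Apply Theorem~\ref{main} and let $\delta\downarrow0$.

\emph{2.} When $\eta=0$, a predictive variance equals $\phi^{-1}$ plus the posterior variance of $t$. Let $Q$ put equal masses at maximizers in \eqref{profile} for $t=t_0\pm a$. The posterior variance is then at least
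\[
a^2\,\frac{A\omega(t_0+a)}{1+A\omega(t_0+a)}.
\]
If $h=\infty$, letting $a\to\infty$ gives $\overline V=\infty$. This settles the case $\psi_1>\psi_2$. For $\psi_1\le\psi_2$, taking $a=\varrho'\sqrt d$ with $\varrho'<\varrho$ gives the lower bound. For $\psi_1<\psi_2$ and $\varrho'>\varrho$, \eqref{nu} shows that every posterior expectation of $t^2$ is at most
\[
\varrho'^2d+\E_\post t^2+\sup_{|t|>\varrho'\sqrt d}A\omega(t)t^2=\varrho'^2d+O_P(1).
\]

\emph{3.} The limit follows from Lemma~\ref{rmt}(c). On $(0,c_0)$, the left side of \eqref{fixed} is strictly increasing in $\psi_1$ and decreasing in $c$. Hence $c_\lambda$ and $D(c_\lambda)$ are strictly increasing in $\psi_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{iso}]
Let $\Pi_v$ be the posterior for the prior $\mathcal N(0,(\phi v)^{-1}\Id)$ and the baseline likelihood. Let $\ell^{(v)}$ be its predictive density, that of $\mathcal N(\hat f_v,s_v^2)$.

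\emph{Part 1.} The terms of \eqref{nu} that involve $b$ have mass at most $B+C\to0$, so we may take $b=0$. For $\rho\ge0$, let $\bar L(\rho)$ and $\Pi^\rho$ be the marginal likelihood and the posterior for the uniform prior on $\{\|\w\|^2=\rho\}$. A rotation-invariant $Q$ is a mixture of these priors, with some mixing law $\bar Q$. Thus
\begin{equation}\label{mix}
\nu=\Pi_\lambda+\frac{\epsilon}{1-\epsilon}\int\frac{\bar L(\rho)}{m_\lambda}\,\Pi^\rho\,\bar Q(d\rho).
\end{equation}
Put $\rho_\star=\psi_1/(\phi\lambda)$. We show that spheres with $\rho/d$ away from $\rho_\star$ have negligible weight, and that the remaining spheres predict like $\Pi_\lambda$.

Let $l_1\le\dots\le l_N$ be the eigenvalues of $\Z^\top\Z$. In an eigenbasis, the coordinates of $\w$ under $\Pi_v$ are $\hat w_j+r_j\mathsf g_j$. Here $\hat\w$ is the ridge estimator with penalty $v$, $r_j^2=1/(\phi(l_j+v))$, and the $\mathsf g_j$ are independent standard normal variables.

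\emph{Step 1: distant spheres.} Let $p_v$ and $\pi_v$ be the continuous densities on $(0,\infty)$ of $\|\w\|^2$ under $\mathcal N(0,(\phi v)^{-1}\Id)$ and under $\Pi_v$. Polar coordinates give $\bar L(\rho)p_v(\rho)=m_v\pi_v(\rho)$. Choose $v=N/(\phi\rho)$. The $\chi^2_N$ density at $N$ is of order $N^{-1/2}$, so $p_v(\rho)\ge\phi v/(K\sqrt N)$.

The first two coordinates have joint density at most $1/(2\pi r_1r_2)$, so the sum of their squares has density at most $1/(2r_1r_2)$. Adding independent variables preserves this bound. Since $l_1,l_2$ are the smallest eigenvalues,
\[
\pi_v(\rho)\le\frac{\phi v}2\sqrt{(1+l_1/v)(1+l_2/v)}\le\frac{\phi v}2\,e^{G_d(v)/N}.
\]
Therefore
\begin{equation}\label{sphere}
\bar L(\rho)\le K\sqrt N\,k_0^n\exp\Big\{-\Big(\frac12-\frac1N\Big)G_d(v)-\frac\phi2R_d(v)\Big\}.
\end{equation}

Fix $\delta>0$. For large $d$, the condition $|\rho/d-\rho_\star|\ge\delta$ implies $|v-\lambda|\ge\delta'$, for some $\delta'>0$. The function $\mathcal E$ is continuous on $(0,\infty]$ with unique minimizer $\lambda$, and $G(c_v)\to\infty$ as $v\downarrow0$. We can thus cover $\{v>0:|v-\lambda|\ge\delta'\}$ by finitely many intervals $[v',v'']\subset[0,\infty]$ such that
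\[
-\psi_2\log k_0+\tfrac12G(c_{v''})+\tfrac\phi2T(c_{v'})>\mathcal E(\lambda).
\]
On each interval, $G_d(v)\ge G_d(v'')$ and $R_d(v)\ge R_d(v')$, with $G_d(\infty)=0$. Theorem~\ref{mm}, Lemma~\ref{rmt}(a,b) and \eqref{sphere} give
\begin{equation}\label{far}
\sup\big\{\bar L(\rho)/m_\lambda:\ |\rho/d-\rho_\star|\ge\delta\big\}\to0,
\end{equation}
where $\rho=0$ is included by continuity. By a diagonal argument, \eqref{far} also holds with some sequence $\delta=\delta_d\to0$.

\emph{Step 2: matching a sphere to a penalty.} Let $\rho_d(v)=\E_{\Pi_v}\|\w\|^2$. The function
\[
v\mapsto\log\int\ell_{\w}(\y)e^{-\phi v\|\w\|^2/2}\,d\w=\log m_v-\frac N2\log\frac{\phi v}{2\pi}
\]
is convex, with derivative $-\phi\rho_d(v)/2$. After division by $d$, it converges pointwise to the differentiable function $-\mathcal E(v)-\frac{\psi_1}2\log\frac{\phi v}{2\pi}$. By convexity the derivatives converge too. Since $\mathcal E'(\lambda)=0$, we obtain $\rho_d(\lambda)/d\to\rho_\star$.

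Now restrict to the event on which $\|\z\|$, $\|\y\|^2/d$, $\tr(\Z^\top\Z)/N$ and $\sup_{v\in[\lambda/2,2\lambda]}|\partial_v\hat f_v|$ are all at most $K_0$. By (A3) and Lemma~\ref{rmt}(a,e), its probability is arbitrarily close to one when $K_0$ and $d$ are large. The estimates below are uniform on this event and in $v\in[\lambda/2,2\lambda]$.

At least half of the $l_j$ are at most $2K_0$. Also, the $r_j$ are bounded and $\|\hat\w\|^2\le\|\y\|^2/v$. Hence
\[
\varsigma^2:=\Var_{\Pi_v}\|\w\|^2=\sum_j\big(4\hat w_j^2r_j^2+2r_j^4\big)\in[d/K,\,Kd].
\]
Since $\rho_d'(v)=-\phi\varsigma^2/2\le-d/K$, every $\rho$ with $|\rho/d-\rho_\star|<\delta_d$ equals $\rho_d(v)$ for some $v=\lambda+o_P(1)$, uniformly in $\rho$.

\emph{Step 3: a local limit theorem.} Under $\Pi_v$, let $Y_1=t-\hat f_v+\gamma$, with $\gamma\sim\mathcal N(0,\phi^{-1})$ independent, and let $Y_2=(\|\w\|^2-\rho_d(v))/\varsigma$. These variables are centered, with variances $s_v^2$ and $1$. Writing $z_j$ for the coordinates of $\z$ in the eigenbasis, their covariance is
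\[
\frac2\varsigma\sum_jz_jr_j^2\hat w_j=-\frac{2\,\partial_v\hat f_v}{\phi\varsigma}=O(d^{-1/2}).
\]
With $a_j=\xi_2r_j^2/\varsigma$ and $b_j=\xi_1z_jr_j+2\xi_2\hat w_jr_j/\varsigma$, their joint characteristic function is
\[
\E e^{i\xi_1Y_1+i\xi_2Y_2}=e^{-\xi_1^2/(2\phi)}\prod_j\frac{e^{-ia_j}}{\sqrt{1-2ia_j}}\exp\Big(-\frac{b_j^2}{2(1-2ia_j)}\Big).
\]
For fixed $(\xi_1,\xi_2)$, we have $\max_j|a_j|=O(d^{-1/2})$ and $\sum_j(a_j^2+b_j^2)=O(1)$. The logarithm of the characteristic function is therefore
\[
-\frac{\xi_1^2}{2\phi}-\sum_j\Big(a_j^2+\frac{b_j^2}2\Big)+O(d^{-1/2})=-\frac{s_v^2\xi_1^2+\xi_2^2}{2}+O(d^{-1/2}).
\]
For all $(\xi_1,\xi_2)$ and $N\ge8$, its modulus is at most
\[
e^{-\xi_1^2/(2\phi)}\prod_j(1+4a_j^2)^{-1/4}\le e^{-\xi_1^2/(2\phi)}\Big(1+\frac{\xi_2^2}{Kd}\Big)^{-N/8}\le\frac{e^{-\xi_1^2/(2\phi)}}{1+N\xi_2^2/(8Kd)}.
\]
By (A1), this has an integrable bound that does not depend on $d$. Fourier inversion and dominated convergence show that the density of $(Y_1,Y_2)$ is uniformly within $o(1)$ of that of $\mathcal N(0,s_v^2)\otimes\mathcal N(0,1)$. In the same way, the density of $Y_2$ is uniformly within $o(1)$ of the standard normal density.

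Conditioning $\Pi_v$ on $Y_2=0$ gives $\Pi^{\rho_d(v)}$, because the Gaussian prior density is constant on spheres. Dividing the two continuous densities at $Y_2=0$ yields
\[
\sup_{\tilde y}\Big|\int k(\tilde y-t)\,d\Pi^{\rho_d(v)}-\ell^{(v)}(\tilde y)\Big|=o(1).
\]
The derivatives of $\hat f_v$ and $s_v^2$ are bounded, so $\sup|\ell^{(v)}-\lp|=o_P(1)$ when $v=\lambda+o_P(1)$. Combining this with Step 2, \eqref{mix} and \eqref{far}, the posterior expectation of $k(\tilde y-t)$ equals $\lp(\tilde y)+o_P(1)$, uniformly in $\tilde y$ and in rotation-invariant $Q$. Optimizing over $\tilde u_{\w}(\tilde y)\in[0,\tilde M]$ proves part 1.

\emph{Part 2.} By continuity, there is a finite $v>0$ with $\mathcal E(v)<\mathcal E(\lambda)$. Take $Q=\mathcal N(0,(\phi v)^{-1}\Id)$ and $b=0$. Since $m_v/m_\lambda\to\infty$, the posterior is within $o_P(1)$ of $\Pi_v$ in total variation. Thus $\underline\ell_{\mathrm{iso}}\le(1-\eta)\ell^{(v)}+o_P(1)$ uniformly on $\R$.

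By Lemma~\ref{rmt}(c), $s_\lambda^2$ and $s_v^2$ have distinct positive limits. For two normal densities with these limiting variances, consider the supremum of the first minus the second. As a function of the difference of the means, it is positive and continuous, with a positive limit at infinity. It is therefore bounded below by a positive constant. Hence $\sup(\lp-\ell^{(v)})$ is bounded away from zero with high probability, which proves part 2.
\end{proof}

\end{document}
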